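# On the Second-Order Term in the Linear Speedup of the Push-Pull Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-step descent analysis of stochastic Push-Pull gives the rate $44\sigma\sqrt{L\Delta/(nT)}+O(T^{-3/4})$. The exponent $3/4$ arises from a window length chosen in the proof. We show that it is a property of the method.

Fix primitive mixing matrices on $n\ge2$ nodes and use the best constant stepsize. Take the worst case over smooth objectives of unrestricted dimension and over bounded-variance noise that is conditionally independent across nodes. The time-averaged squared gradient norm is then
$$\sigma\sqrt{2L\Delta/(nT)}+\Theta(T^{-3/4}),$$
whereas centralized SGD attains the same leading term with remainder $O(1/T)$.

We determine the coefficient of $T^{-3/4}$ exactly for the average iterate when the row-stochastic matrix is doubly stochastic. We also determine it on every network when the output is averaged over a slowly growing window. For independent noise, the coefficient measures how far the normalized impulse response of Push-Pull leaves $[0,1]$. For adaptive noise, it is the distance of that response from the monotone $[0,1]$-valued profiles.

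## 1 Introduction

The Push-Pull method [3, 4] minimizes $f=\frac1n\sum_if_i$ over a digraph. It mixes models with a row-stochastic matrix $A$ and gradient trackers with a column-stochastic matrix $B$.

### 1.1 Existing rates

The manuscript [1] analyzes linear speedup by applying the descent inequality to windows of about $T^{1/4}$ steps. In the developed form of this argument, Liang, Luo and Yuan [2, Theorem 5] obtain
$$\min_{t<T}\mathbb E|\nabla f(\pi_A^\top\mathbf x^t)|^2\le44\,\sigma\sqrt{L\Delta/(nT)}+O(T^{-3/4}).$$
You and Pu [5] also study linear speedup for this method.

Wang, He, Alghunaim and Yuan [6] treat periodic networks. For static networks they prove the upper bound $O(\sigma\sqrt{L\Delta/(nT)}+1/T)$, with an unspecified leading constant. They also show that a scalar quadratic forces the value $(\sqrt2+o(1))\sigma\sqrt{L\Delta/(nT)}$.

For doubly stochastic gradient tracking, higher-order noise terms appear in the upper bounds of [7]. In the strongly convex case, Alghunaim, Cai and Sayed [8] control such terms through squared propagation coefficients, and match them up to constants on a family of networks.

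### 1.2 Motivation and main results

These results do not identify the remainder. Since $T^{-3/4}\le\eta T^{-1/2}+(4\eta T)^{-1}$ for every $\eta>0$, any loss in the leading constant can hide a term of order $T^{-3/4}$. Two questions follow.

- **Q1.** Does Push-Pull attain the constant $\sqrt2$ of centralized SGD [9], uniformly over smooth objectives?
- **Q2.** If so, what is the next term?

We answer Q1 affirmatively. For Q2, write the worst-case time-averaged error at the best constant stepsize as
$$R_T=\sigma\sqrt{\frac{2L\Delta}{nT}}+\Gamma_T\Big(\frac{\sigma^2}{n}\Big)^{1/4}\Big(\frac{2L\Delta}{T}\Big)^{3/4}.\tag{1}$$
Section 2 defines an explicit number $\rho>0$ from $A$, $B$ and the noise model. Under Assumptions 1 and 2, with the network fixed and $T\to\infty$, Theorem 3 gives the following.

| Gradient being measured | Networks | Limit points of $\Gamma_T$ |
|---|---|---|
| Mean of the local gradients, as in [1] | all | in $[\rho/2,\rho]$ |
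| $\nabla f(\pi_A^\top\mathbf x^t)$, as in [2] | all | positive and finite |
| $\nabla f(\pi_A^\top\mathbf x^t)$ | $A$ doubly stochastic, any $B$ | exactly $\rho$ |
| $\nabla f$ at an average over a slowly growing window | all | exactly $\rho$ |

The coefficient is not the size of the consensus error. An objective that is worst for the leading term must have nearly maximal curvature along the noise. It is then nearly quadratic on the convex hull of the possible short centralized trajectories, so disagreement inside that hull costs nothing at order $T^{-3/4}$. Only the distance of each local iterate from the hull matters.

Our upper bound uses the windows of [1, 2] and an auxiliary sequence, as in [6, 12]. Our lower bound uses smooth interpolation [11]. From Drori and Shamir [10] it takes the ideas of a linear descent direction, fresh orthogonal noise directions, and an extension that is bounded below. The new ingredients are the convex-hull estimate (Lemma 5) and a construction that attains it while remaining worst for the leading term (Section 5).

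## 2 Notations

**Algorithm.** Let $n\ge2$. Let $A$ be row-stochastic and $B$ column-stochastic, both primitive, with Perron probability vectors $\pi_A,\pi_B$. Put $A_\infty=\mathbb 1\pi_A^\top$, $B_\infty=\pi_B\mathbb 1^\top$ and $c=n\pi_A^\top\pi_B\in(0,n)$. Push-Pull is
$$\mathbf x^{t+1}=A\mathbf x^t-\alpha\mathbf y^t,\qquad\mathbf y^{t+1}=B\mathbf y^t+\mathbf g^{t+1}-\mathbf g^t,$$
with $x_i^0=x^0$ and $\mathbf y^0=\mathbf g^0$. Here $g_i^t=G_i^t+e_i^t$ and $G_i^t=\nabla f_i(x_i^t)$. For $t<0$, set $x_i^t=x^0$ and $g_i^t=G_i^t=e_i^t=0$. A bar denotes the mean over nodes, and $|\cdot|$ is the Euclidean norm. The noise before time $t$ generates $\mathcal F_t$.

**Assumptions.** Fix $L,\Delta,\sigma>0$.

**Assumption 1.** Each $f_i$ is $L$-smooth on a common Euclidean space of arbitrary finite dimension, and $f_i(x^0)-\inf f_i\le\Delta$.

**Assumption 2.** Given $\mathcal F_t$, the errors $e_1^t,\dots,e_n^t$ are independent, with mean zero and second moments at most $\sigma^2$.

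We call this the *adaptive model*. In the *independent model*, we also require all the $e_i^t$ to be mutually independent. Their laws may depend on $i$ and $t$.

**Criteria.** For a probability vector $q$ and an integer $\ell\ge1$, define the output
$$w^t=x_w^t=\frac1\ell\sum_{l=0}^{\ell-1}\sum_iq_ix_i^{t-l}.$$
The choice in [2] is $q=\pi_A$, $\ell=1$. With suprema over all instances of the chosen model, let
$$R_T^\nabla=\inf_{\alpha>0}\sup\frac1T\sum_{t=0}^{T-1}\mathbb E|\bar G^t|^2,\qquad R_T^w=\inf_{\alpha>0}\sup\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(w^t)|^2.$$
Define $\Gamma_T^\nabla$ and $\Gamma_T^w$ by (1).

**Metrics.** A *profile* is a real function $\theta(a,j)$ of an age $a\ge1$ and a node $j$. It is extended by zero to $a\le0$. Put $\langle\theta,\theta'\rangle=\frac1n\sum_{a,j}\theta(a,j)\theta'(a,j)$, with norm $\|\cdot\|$.

Let $S_a=\sum_{b=0}^{a-1}A^{a-1-b}B^b$ and $S_0=0$. The impulse responses are
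$$k_i(a,j)=\frac nc(S_a-S_{a-1})_{ij},\qquad k_w(a,j)=\frac1\ell\sum_{l=0}^{\ell-1}\sum_iq_ik_i(a-l,j).$$

In the independent model, $\mathcal P$ is the set of all $[0,1]$-valued profiles. In the adaptive model, its members must also satisfy $\theta(a,j)\le\theta(a+1,j')$ for all $a,j,j'$. In both cases $\mathcal P$ is convex and closed under products and shifts in age. For $v\in[n]\cup\{w\}$, define
$$\rho_v=\min_{\theta\in\mathcal P}\|k_v-\theta\|,\qquad\rho=\frac1n\sum_{i=1}^n\rho_i.\tag{2}$$
In the independent model this reads
$$\rho_i^2=\frac1n\sum_{a,j}\operatorname{dist}\big(k_i(a,j),[0,1]\big)^2.$$

**Normalization.** Measure $x$ in units of $\sigma/(L\sqrt n)$ and $f$ in units of $\sigma^2/(nL)$. In Sections 3–5 we may therefore assume $L=1$, $\sigma^2=n$ and $x^0=0$. Put $h=c\alpha$ and $h_T=\sqrt{2\Delta/T}$. Then (1) becomes
$$R_T=h_T+\Gamma_Th_T^{3/2}.$$
Implied constants may depend on $A,B,q,\ell,\Delta$, but not on $T$ or the instance. The notation $O_m$ allows further dependence on an integer $m$.

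## 3 Analysis: Basic

### 3.1 Basic Transformation

**Lemma 1.** For $v\in[n]\cup\{w\}$,
$$x_v^t=-\frac hn\sum_{a\ge1}\sum_jk_v(a,j)\,g_j^{t-a}.\tag{3}$$
There are constants $C$, $\beta<1$, $r_v$ and $p_j$ such that
$$|k_v(a,j)-1|\le C\beta^a,\qquad\sum_{a\ge1}\big(k_v(a,j)-1\big)=r_v+p_j.\tag{4}$$

*Proof.* Unrolling both recursions gives $\mathbf x^t=-\alpha\sum_{s<t}S_{t-s}(\mathbf g^s-\mathbf g^{s-1})$, which is (3).

Write $\tilde A_b=A^b-A_\infty$, $\tilde B_b=B^b-B_\infty$ and $C_a=\sum_{b=0}^{a-1}\tilde A_{a-1-b}\tilde B_b$. All three decay geometrically, $C_0=0$, and
$$S_a-S_{a-1}=\tfrac cn\mathbb 1\mathbb 1^\top+A_\infty\tilde B_{a-1}+\tilde A_{a-1}B_\infty+C_a-C_{a-1}.$$
The second term has equal rows, the third has equal columns, and the last difference sums to zero over $a$. This proves (4) for $v\in[n]$. For $v=w$, take $r_w=\sum_iq_ir_i-(\ell-1)/2$. ∎

By (4), the minimum in (2) is a Hilbert-space projection, so it is attained at some $\theta_v$. Let $\varepsilon_m$ be the largest norm of $k_v-1$ restricted to ages above $m$. Then $\varepsilon_m\to0$.

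**Lemma 2.** The following hold in both models.

1. $\rho_i^2\ge c_0:=(n/c-1)^2/n>0$ for every node $i$.
2. If $q$ is entrywise positive, then $\rho_w<\max_i\rho_i$.
3. If $A$ is doubly stochastic and $q=\mathbb 1/n$, then $\rho_w=0$.
4. $\rho_w\le C'/\sqrt\ell$, where $C'$ depends only on $A$ and $B$.

*Proof.* Put $d_i=k_i-\theta_i$. Since $S_1=I$, we have $d_i(1,i)\ge n/c-1$ and $d_j(1,i)\le0$ for $j\ne i$. This proves item 1 and shows that the $d_i$ are distinct.

Convexity and shift invariance of $\mathcal P$ give $\rho_w\le\|\sum_iq_id_i\|$. Strict convexity of the squared norm now gives item 2.

Under the hypotheses of item 3, $c=1$ and $\sum_iq_ik_i\equiv1$. Hence $k_w(a,j)=\min(a/\ell,1)$, which lies in $\mathcal P$.

In general, $k_w-\min(a/\ell,1)$ is the convolution of the summable profile $\sum_iq_i(k_i-1)$ with a sequence of Euclidean norm $\ell^{-1/2}$. This proves item 4. ∎

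### 3.2 Descent Lemma: Basic

Until the end of Section 4, take $h=h_T$ and let $T$ be large. For random sequences put $\langle Y,Y'\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle Y^t,Y'^t\rangle$, with norm $\|\cdot\|_T$.

We use two elementary bounds. The first is a rolling sum bound for sequences that vanish at negative times. The second follows from orthogonality of the errors.
$$\Big\|\sum_{a\ge0}c_aY^{t-a}\Big\|_T\le\sum_a|c_a|\,\|Y\|_T,\qquad\mathbb E\Big|\frac1n\sum_{a,j}\theta(a,j)e_j^{t-a}\Big|^2\le\|\theta\|^2.\tag{5}$$

Define
$$Q^t=\frac1n\sum_jp_jG_j^{t-1},\qquad z^t=-h\sum_{s<t}\bar g^s-hQ^t,$$
$$U^t=\bar G^t+Q^{t+1}-Q^t,\qquad V^t=\nabla f(z^t).$$
Then $z^t$ and $U^t$ are $\mathcal F_t$-measurable, and $z^{t+1}-z^t=-h(\bar e^t+U^t)$.

The function $\varphi_i=\frac12|\cdot|^2-f_i$ is convex and 2-smooth. Its Bregman divergence $\mathcal B_i(y,x)=\varphi_i(y)-\varphi_i(x)-\langle\nabla\varphi_i(x),y-x\rangle$ therefore satisfies
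$$|\nabla\varphi_i(y)-\nabla\varphi_i(x)|^2\le4\mathcal B_i(y,x),\qquad\mathcal B_i(y',x)\le2\mathcal B_i(y,x)+2|y'-y|^2.\tag{6}$$
We keep the slack in the descent inequality, namely
$$\mathsf b=\frac1{nT}\sum_{t<T}\sum_i\mathbb E\,\mathcal B_i(z^{t+1},z^t)\ge0.$$

**Lemma 3.** For $v\in[n]\cup\{w\}$,
$$x_v^t-z^t=-\frac hn\sum_{a,j}\big(k_v(a,j)-1\big)e_j^{t-a}+J_v^t,\qquad\|J_v\|_T=O(h^{3/2}).\tag{7}$$
The sequences $\bar G$, $U$, $V$ and $\nabla f(w)$ are within $O(h)$ of each other in $\|\cdot\|_T$, and each has norm at most $\sqrt h+O(h)$. Moreover,
$$\langle V,U\rangle_T+\mathsf b/h\le h+O(h^2).\tag{8}$$

*Proof.* By (3) and (4), the identity in (7) holds with
$$J_v^t=-\frac hn\sum_{a,j}\big(k_v(a,j)-1\big)(G_j^{t-a}-G_j^{t-1})-hr_v\bar G^{t-1}.$$
Let $\Lambda_0=\|\bar G\|_T$ and $\Lambda_1=\max_j\|G_j^t-G_j^{t-1}\|_T$. Both are finite. By (5), $\|J_v\|_T=O(h(\Lambda_0+\Lambda_1))$. Also $\|U-\bar G\|_T=O(\Lambda_1)$.

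Assumption 1 gives $|G_j^0|^2\le2\Delta$. Hence
$$\Lambda_1\le h+\max_j\|x_j^t-x_j^{t-1}\|_T=O\big(h(1+\Lambda_0+\Lambda_1)\big).$$
So $\Lambda_1=O(h(1+\Lambda_0))$, and the four sequences are within $O(h(1+\Lambda_0))$ of each other.

By the definition of $\mathcal B_i$,
$$f(z^{t+1})-f(z^t)=\langle V^t,z^{t+1}-z^t\rangle+\tfrac12|z^{t+1}-z^t|^2-\tfrac1n\textstyle\sum_i\mathcal B_i(z^{t+1},z^t).$$
Take expectations, sum over $t$, and use $\Delta/(hT)=h/2$. This gives
$$\langle V,U\rangle_T+\mathsf b/h\le h+\tfrac h2\|U\|_T^2.$$
It follows that $(1-O(h))\Lambda_0^2\le h+O(h\Lambda_0+h^2)$, so $\Lambda_0\le\sqrt h+O(h)$. Substituting this bound proves all the claims. ∎

## 4 Upper Bound Analysis: Inner Product Term

### 4.1 Technical Lemmas

Fix $m\ge1$, and let $T$ be large in terms of $m$.

**Lemma 4.** $|\langle V,U-\bar G\rangle_T|\le O(h^{3/2}/\sqrt m)+O_m(h^2)$.

*Proof.* Partition $\{0,\dots,T-1\}$ into windows $[s,s')$ with lengths between $m$ and $2m$. Replacing each $V^t$ by its value at the start of its window changes $V$ by $O_m(h)$ in norm. It therefore changes the inner product by $O_m(h^2)$. After this replacement, the inner product telescopes to
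$$\frac1T\sum_{[s,s')}\mathbb E\langle V^s,Q^{s'}-Q^s\rangle.$$
We have $\frac1T\sum_{[s,s')}\mathbb E|V^s|^2=O(h/m)$. By smoothness,
$$\frac1T\sum_{[s,s')}\mathbb E|Q^{s'}-Q^s|^2\le O(1/T)+\frac{O(1)}T\sum_{[s,s')}\sum_j\mathbb E|x_j^{s'-1}-x_j^{s-1}|^2,$$
where $O(1/T)$ accounts for the initial gradients.

Expand each difference using (7) and the recursion for $z$. Its noise terms have second moment $O(mh^2)$, and there are at most $T/m$ windows. The terms involving $hU$ and $J_j$ contribute $O_m(h^3)$ in total. The right side is thus $O(h^2)$, and Cauchy–Schwarz finishes the proof. ∎

A direct Lipschitz estimate would give the next lemma with $\|k_v-1\|$ in place of $\rho_v$. The improvement is paid for by the slack $\mathsf b$.

**Lemma 5.** For $i\in[n]$ and $v\in[n]\cup\{w\}$,
$$\big|\langle V,\nabla f_i(x_v)-\nabla f_i(z)\rangle_T\big|\le(\rho_v+\varepsilon_m)h^{3/2}+O_m\big(\sqrt{h\mathsf b}+h^2\big).$$

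*Proof.* For a profile $\theta$, put
$$Z_\theta^t=z^{t-m}-\frac hn\sum_{a\le m}\sum_j\theta(a,j)e_j^{t-a}.$$
Let $Z=Z_1$ and $P=Z_{\theta_v}$. By Lemma 3 and (5),
$$\|z-Z\|_T=O_m(h^{3/2}),\qquad\|x_v-P\|_T\le h(\rho_v+\varepsilon_m)+O_m(h^{3/2}).\tag{9}$$

First we bound the Bregman divergence over $m$ steps. For $r\le s$,
$$\mathcal B_i(z^{s+1},z^r)=\mathcal B_i(z^s,z^r)+\mathcal B_i(z^{s+1},z^s)+\langle\nabla\varphi_i(z^s)-\nabla\varphi_i(z^r),z^{s+1}-z^s\rangle.$$
The noise in the last term has conditional mean zero. By (6), the expectation of that term is at most $\mathbb E\mathcal B_i(z^s,z^r)+h^2\mathbb E|U^s|^2$. Iterating $m$ times shows that the time average of $\mathbb E\mathcal B_i(z^t,z^{t-m})$ is $O_m(\mathsf b+h^3)$. By (6) and (9), the same holds with $Z^t$ in place of $z^t$.

Second, we show that
$$\mathbb E\mathcal B_i(P^t,z^{t-m})\le\mathbb E\mathcal B_i(Z^t,z^{t-m}).\tag{10}$$
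Since $\theta_v=\int_0^1\mathbf 1\{\theta_v>u\}\,du$, the point $P^t$ is a convex combination of points $Z_\chi^t$ with $\chi\in\mathcal P$ taking values in $\{0,1\}$.

Each $Z_\chi^t$ is the conditional expectation of $Z^t$ given $\mathcal F_{t-m}$ and the errors selected by $\chi$. In the independent model this is immediate. In the adaptive model, $\chi$ selects all errors before some time, some errors at that time, and none afterwards, so it follows from Assumption 2. Jensen's inequality now gives (10).

Combining these two steps with (6), we obtain
$$\|\nabla\varphi_i(P)-\nabla\varphi_i(z)\|_T=O_m(\sqrt{\mathsf b}+h^{3/2}).\tag{11}$$

Finally, write
$$\nabla f_i(x_v)-\nabla f_i(z)=[\nabla f_i(x_v)-\nabla f_i(P)]+(Z-z)-[\nabla\varphi_i(P)-\nabla\varphi_i(z)]+(P-Z).$$
For the first three terms, use (9), (11) and $\|V\|_T\le\sqrt h+O(h)$. The last term has mean zero given $\mathcal F_{t-m}$, so
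$$\langle V,P-Z\rangle_T=\langle V^t-V^{t-m},P^t-Z^t\rangle_T=O_m(h^2).\qquad∎$$

### 4.2 Main Theorem

**Theorem 1.** In both models, $\limsup_T\Gamma_T^\nabla\le\rho$ and $\limsup_T\Gamma_T^w\le\rho+2\rho_w$.

*Proof.* By Lemma 3,
$$\|\bar G\|_T^2=\langle V,\bar G\rangle_T+\langle V,\bar G-V\rangle_T+O(h^2),$$
$$\|\nabla f(w)\|_T^2=\langle V,\bar G\rangle_T-\langle V,\bar G-V\rangle_T+2\langle V,\nabla f(w)-V\rangle_T+O(h^2).$$
By (8) and Lemma 4,
$$\langle V,\bar G\rangle_T\le h-\mathsf b/h+O(h^{3/2}/\sqrt m)+O_m(h^2).$$
Bound the other inner products by averaging Lemma 5 over $i$, with $v=i$ or $v=w$. Young's inequality gives $O_m(\sqrt{h\mathsf b})\le\mathsf b/h+O_m(h^2)$, so $\mathsf b$ cancels. All estimates are uniform over instances. Let $T\to\infty$ and then $m\to\infty$. ∎

## 5 Lower Bound Analysis

We prescribe values and gradients along every possible run. We then verify that they come from smooth functions, which do not depend on the realized noise.

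### 5.1 Construction

**Space and noise.** Write points as $X=(X_\parallel,X_\perp)\in\mathbb R\times\bigoplus_{0\le s<T,\,j}H_{s,j}$. We call the orthogonal subspaces $H_{s,j}$ *blocks*.

Fix $T$ unit vectors that sum to zero and have pairwise inner products $-1/(T-1)$. For each $(s,j)$, an independent uniform label selects one of them.

- In the independent model, $H_{s,j}$ contains one copy of these vectors.
- In the adaptive model, it contains one orthogonal copy for each possible history of labels before time $s$. The realized history determines which copy is used.

Call the selected vector $u_{s,j}$, and set $e_j^s=-\sqrt n\,u_{s,j}$. This noise belongs to the respective model. Put $\delta=h/\sqrt n$.

**Projections.** Fix $\eta\in(0,1)$, and fix $m$ so large that
$$\rho_i\varepsilon_m<\eta c_0/4\quad\text{for all }i.\tag{12}$$
In this section, implied constants may depend on $\eta$ and $m$.

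Restrict $k_i$ and $\mathcal P$ to ages at most $\min(t,m)$. Let $\theta_i^t$ be the projection of $k_i$ onto $\mathcal P$ there, and let $d_i^t=k_i-\theta_i^t$. At larger ages set $\theta_i^t=1$ and $d_i^t=0$. Then $\theta_i^t\in\mathcal P$, $\|d_i^t\|\le\rho_i$, and
$$\langle d_i^t,\theta_i^t-\theta\rangle\ge0\quad\text{for all }\theta\in\mathcal P.\tag{13}$$
For $t\ge1$ we have $d_i^t(1,i)\ge n/c-1$. The number $\varrho_i=\|d_i^m\|$ satisfies $\varrho_i^2\ge c_0$ and $\varrho_i\ge\rho_i-\varepsilon_m$.

**Parameters.** We use three instances.

| Instance | $\kappa_i$ | $\lambda_i$ | $\mu_i$ |
|---|---|---|---|
| $\mathsf I_0$ | $0$ | $0$ | $0$ |
| $\mathsf I_\nabla$ | $1$ | $0$ | $-(1-\eta)\varrho_i\sqrt h$ |
| $\mathsf I_w$ | $(1-\rho_w/\varrho_i)_+$ | $(1-\eta)\kappa_i\varrho_i\sqrt h$ | $\lambda_i$ |

Put $\mu_i^t=\mu_i\min(1,ht)$. A slope $\gamma>0$ will be chosen later.

**Data.** A datum of node $i$ consists of a point $X$, a number $\psi$ and a vector $\Psi$. It prescribes the value and gradient
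$$F=-\gamma X_\parallel+\tfrac12|X_\perp|^2-\psi,\qquad G=(-\gamma,X_\perp)-\Psi.$$

For every outcome of the labels and every $0\le t<T$, node $i$ has a *local datum* at $X=x_i^t$, given by
$$D=\delta\sum_{a,j}d_i^t(a,j)u_{t-a,j},\qquad\Psi=(-\mu_i^t\gamma,\ \lambda_iX_\perp+\kappa_iD),$$
$$\psi=\tfrac12\kappa_i|D|^2+\tfrac12(\kappa_i^2-\kappa_i)\varrho_i^2h^2.$$
Together with (3), these gradients define all the points $x_v^t$ recursively.

Each node also has *output data* at $X=w^t$, for every outcome. We include them for $0\le t<T$ in $\mathsf I_0$, for $1/h\le t<T$ in $\mathsf I_w$, and not at all in $\mathsf I_\nabla$. If $\kappa_i=0$, they have $\psi=0$ and $\Psi=0$. Otherwise they have $\psi=\Theta(X)$ and $\Psi=\nabla\Theta(X)$, where
$$\Theta(X)=\frac{h^{1/12}}2\sum_{s,j}\big(|X_{s,j}|-(1-h^{1/3})\delta\big)_+^2.$$
Here $X_{s,j}$ is the component in $H_{s,j}$. The function $\Theta$ is convex and $h^{1/12}$-smooth.

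### 5.2 Technical Lemmas

For two data of the same node, one of them primed, put $y=X_\parallel-X'_\parallel$ and
$$\mathcal S=\psi-\psi'+\langle\Psi'_\perp,X'_\perp-X_\perp\rangle-\tfrac14|\Psi-\Psi'|^2+\tfrac14y^2-\tfrac12y(\Psi_\parallel+\Psi'_\parallel).\tag{14}$$
The next lemma is the known interpolation criterion [10, 11] in these coordinates.

**Lemma 6.** If $\mathcal S\ge0$ for all ordered pairs of data of node $i$, then some 1-smooth $f_i$ matches those data and satisfies $\inf f_i\ge F_*:=\min(F-\frac12|G|^2)$.

*Proof.* Expanding (14) gives
$$\mathcal S=F'-F+\tfrac12\langle G+G',X-X'\rangle+\tfrac14|X-X'|^2-\tfrac14|G-G'|^2.$$
Let $H(p)$ be the maximum, over the finitely many data, of
$$\langle p,X\rangle-F-\tfrac12|X|^2+\tfrac14|p-X-G|^2.$$
Since $H$ is $\frac12$-strongly convex, its conjugate $H^*$ is convex and 2-smooth. Thus $f_i=H^*-\frac12|\cdot|^2$ is 1-smooth.

The hypothesis says that each datum attains the maximum at its own point $p=X+G$. Hence $X\in\partial H(X+G)$, which gives $f_i(X)=F$ and $\nabla f_i(X)=G$. Every term of the maximum is at most $\frac12|p|^2-F_*$, so $f_i\ge F_*$. ∎

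Put $E_a=(1-(1-\bar\lambda)h)^{a-1}$ and $W_t=h^2\sum_{a=1}^tE_a^2$. For small $h$, geometric summation gives
$$W_\infty=\frac h{2(1-\bar\lambda)}+O(h^2),\qquad\sum_{t\ge0}(W_\infty-W_t)=O(1).\tag{15}$$

**Lemma 7.** There is $h_0>0$, independent of $T$, such that the following hold for $h\le h_0$. We have
$$(x_v^t)_\perp=\delta\sum_{s<t}\sum_j\xi_v^{s,j}(t-s)u_{s,j},$$
with deterministic coefficients satisfying
$$\xi_v^{s,j}(a)=k_v(a,j)+E_a-1+O(h),\qquad\sum_{s<t}\sum_j|\xi_v^{s,j}(t-s)-E_{t-s}|=O(1).\tag{16}$$
Moreover,
$$|(x_v^t)_\perp|^2=W_t+O(h^2),\qquad(x_v^t)_\parallel=h\gamma\Big(\sum_{s<t}(1-\bar\mu^s)+O(1)\Big).\tag{17}$$
If all $\lambda_i$ vanish, then $|\bar G_\perp^t|^2=W_t+O(h^2)$ as well.

*Proof.* Fix a block $(s,j)$ and omit its superscript. By (3), its coefficients satisfy
$$\xi_v(a)=k_v(a,j)-\frac hn\sum_{b=1}^{a-1}\sum_lk_v(a-b,l)\zeta_l(b),\qquad\zeta_l(b)=(1-\lambda_l)\xi_l(b)-\kappa_ld_l^{s+b}(b,j).$$
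Let $Z_a=1-h\sum_{b<a}\bar\zeta(b)$ and $Y_v(a)=\xi_v(a)-Z_a$. Then
$$Y_v(a)=k_v(a,j)-1-\frac hn\sum_{b<a}\sum_l\big(k_v(a-b,l)-1\big)\zeta_l(b),$$
$$Z_{a+1}=\big(1-(1-\bar\lambda)h\big)Z_a-\frac hn\sum_l\big[(1-\lambda_l)Y_l(a)-\kappa_ld_l^{s+a}(a,j)\big].$$

Put $N=\max_v\sum_{a\le T}|Y_v(a)|$. The second equation gives
$$\sum_{a\le T}|Z_a-E_a|=O(1+N),\qquad\max_{a\le T}|Z_a-E_a|=O(h(1+N)).$$
Hence $\sum_{a\le T}|\zeta_l(a)|=O(1/h+N)$. The first equation and (4) give $N=O(1+hN)$, so $N=O(1)$ for small $h$. In particular $\zeta$ is bounded, and the first equation yields $Y_v(a)=k_v(a,j)-1+O(h)$.

This proves the first part of (16), together with $\sum_a|\xi_v(a)-E_a|=O(1)$. The coefficients do not depend on $s$ once $s\ge m$. The remaining $mn$ blocks have bounded coefficients. The second part of (16) follows, and with it both statements about squared norms.

Finally, the parallel gradient of node $j$ at time $s$ is $-(1-\mu_j^s)\gamma$. Substituting it in (3) and using (4) completes (17). ∎

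For the next two lemmas, consider $\mathsf I_\nabla$ or $\mathsf I_w$, and suppose that
$$T\to\infty,\qquad h/h_T\to1,\qquad\gamma^2=(\tfrac12+o(1))h.\tag{18}$$
Fix a node $i$ and two of its data, at times $t$ and $t'$. They may come from different outcomes. Put $\tau=t-t'$ and $M=h^{-3/5}$. All estimates below are uniform over such pairs.

**Lemma 8.** Suppose that the primed datum is local and $|\tau|\le M$. If the other datum is local, then
$$\langle D',X'_\perp-X_\perp+D\rangle\ge|D'|^2-\rho_i\varepsilon_mh^2-o(h^2).$$
If it is an output datum, then
$$\langle D',X'_\perp-X_\perp\rangle\ge|D'|^2-\rho_wh|D'|-o(h^2).$$

*Proof.* For $a\le t'$, let $\nu(a,j)=\langle u_{t'-a,j},u'_{t'-a,j}\rangle$ and $\chi=\mathbf 1\{\nu=1\}$. Then $\nu=\chi+O(1/T)$. Extended by ones, $\chi$ belongs to $\mathcal P$. In the adaptive model this holds because agreement in one block forces agreement of all earlier labels.

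The vector $D'$ lies in at most $mn$ blocks. These have age at most $M+m$ at both times, so (16) gives $\xi=k+o(1)$ on them.

For $\theta\in\mathcal P$, put $Y_\theta=\delta\sum_{s<t}\sum_j\theta(t-s,j)u_{s,j}$. The profile $\tilde\theta(a,j)=\theta(a+\tau,j)\chi(a,j)$ lies in $\mathcal P$. By (13),
$$\langle D',X'_\perp-Y_\theta\rangle=h^2\langle d_i^{t'},k_i-\tilde\theta\rangle+o(h^2)\ge|D'|^2-o(h^2).$$

For a local datum take $\theta=\theta_i^t$. On the relevant blocks, $X_\perp-D-Y_\theta$ has norm at most $h\varepsilon_m+o(h)$. For an output datum take $\theta=\theta_w$. On those blocks, $X_\perp-Y_\theta$ has norm at most $h\rho_w+o(h)$. Cauchy–Schwarz and $|D'|\le h\rho_i$ give both claims. ∎

**Lemma 9.** Under (18), for all large $T$, every ordered pair of data of the same node has $\mathcal S\ge0$.

*Proof.* Omit the index $i$ from $\kappa,\lambda,\mu,\varrho$. If $\kappa=0$, then $\mathcal S=y^2/4$. So assume $\kappa>0$.

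*Preliminary estimates.* Lemma 7 gives
$$y=(1+o(1))h\gamma\tau+O(h^{3/2}).$$
Only $O(h^{-2/3})$ ages have $E_a>1-h^{1/3}$. Hence (16) gives $\Theta(x_v^t)=O(h^{2+1/12})$, and also $|\nabla\Theta(x_v^t)|=o(h)$. Every datum therefore has $\psi=O(h^2)$ and $|\Psi|=O(h)$. For output data these bounds are $o(h^2)$ and $o(h)$.

Let $\mathcal B_\Theta\ge0$ be the Bregman divergence of $\Theta$. If the primed datum is an output datum, then
$$\langle\Psi'_\perp,X'_\perp-X_\perp\rangle=\mathcal B_\Theta(X,X')+o(h^2).\tag{19}$$

Next put $\Omega=\langle X'_\perp,X'_\perp-X_\perp\rangle$. By (17),
$$\Omega=\tfrac12(W_{t'}-W_t)+\tfrac12|X_\perp-X'_\perp|^2+O(h^2).\tag{20}$$
We always have $\Omega\ge-O(h^2)$. For $\tau\le0$ this follows from (20). For $\tau>0$, (16) gives
$$\langle X'_\perp,X_\perp\rangle\le h^2\sum_{a\le t'}E_aE_{a+\tau}+O(h^2)\le W_{t'}+O(h^2),$$
which implies the same bound. In particular, $\lambda\Omega\ge-o(h^2)$.

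Since $D'$ occupies at most $mn$ blocks, $\langle D',X'_\perp-X_\perp\rangle=O(h^2)$. Thus
$$\mathcal S\ge\tfrac18y^2+\lambda\Omega\,\mathbf 1\{\text{the primed datum is local}\}-O(h^2).\tag{21}$$
If $|\tau|>M$, then $y^2$ is at least of order $h^{9/5}$, so $\mathcal S>0$. From now on, $|\tau|\le M$.

*Case 1: two output data.* Here
$$\mathcal S=\mathcal B_\Theta(X,X')-\tfrac14|\nabla\Theta(X)-\nabla\Theta(X')|^2+\tfrac14y^2\ge0,$$
because $\Theta$ is convex and 2-smooth.

*Case 2: two local data with $\tau=0$.* Now $y=0$ and $\psi=\psi'$. Let $d=d_i^t$, and let $\iota=\lambda\xi+\kappa d$ be the coefficient of $\Psi_\perp/\delta$ in a block. With $\nu$ and $\chi$ as in Lemma 8, we have exactly
$$\mathcal S=\delta^2\sum_{a,j}(1-\nu)\,\iota\,(\xi-\iota/2).$$
Terms with $d=0$ are nonnegative, and terms with $\nu=1$ vanish. If any other terms exist, their sum is
$$h^2\Big[\kappa\langle d,\theta_i^t-\chi\theta_i^t\rangle+(\kappa-\kappa^2/2)\|(1-\chi)d\|^2+o(1)\Big].$$
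The first term is nonnegative by (13). The second is bounded away from zero, since the profiles $d_i^t$ take only finitely many nonzero values.

*Case 3: two local data with $\tau\ne0$.* Suppose first that $\lambda>0$ and $|X_\perp-X'_\perp|^2\ge4h^2M$. Since $|W_t-W_{t'}|\le h^2M$, (20) gives $\Omega\ge h^2M$. Then $\lambda\Omega$ is at least of order $h^{19/10}$, and (21) gives $\mathcal S>0$.

Otherwise $\lambda|X_\perp-X'_\perp|=o(h)$. Also $\gamma|\mu^t-\mu^{t'}|=o(h)$. Hence $|\Psi-\Psi'|^2=\kappa^2|D-D'|^2+o(h^2)$. By Lemma 8 and $\kappa\le1$,
$$\mathcal S\ge\tfrac\kappa4|D-D'|^2-\kappa\rho_i\varepsilon_mh^2+\Big[\tfrac14y^2+\tfrac12y\gamma(\mu^t+\mu^{t'})\Big]-o(h^2).\tag{22}$$

If $|\tau|\le m$, then $y=O(h^{3/2})$. If $\min(t,t')<m$, then $\mu^t$ and $\mu^{t'}$ are $o(\sqrt h)$. In either event the bracket is at least $-o(h^2)$. The block $(\max(t,t')-1,i)$ alone gives $|D-D'|^2\ge c_0h^2$. So (22) is positive by (12).

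In the remaining event, $D$ and $D'$ are orthogonal and have norm $\varrho h$. The bracket is at least
$$-\mu^2\gamma^2=-\tfrac12(1-\eta)^2\kappa^2\varrho^2h^2+o(h^2).$$
Therefore $\mathcal S\ge\kappa(\eta\varrho^2/2-\rho_i\varepsilon_m)h^2-o(h^2)$, which is positive by (12).

*Case 4: one local datum and one output datum.* This occurs only in $\mathsf I_w$, and both times exceed $m$. Put $\omega=\kappa\varrho=\varrho-\rho_w>0$, so that $\lambda=\mu=(1-\eta)\omega\sqrt h$.

The local datum has $\psi$-value $\frac12\omega^2h^2$. The inner product of its two terms $\lambda X_\perp$ and $\kappa D$ is $O(h^{5/2})$. Thus
$$|\Psi-\Psi'|^2\le\omega^2h^2+\lambda^2(\gamma^2+W_\infty)+o(h^2)\le(2-\eta)\omega^2h^2+o(h^2).$$
Apply Lemma 8 if the primed datum is local, and (19) otherwise. In both cases,
$$\mathcal S\ge\tfrac14\eta\omega^2h^2+K+\tfrac12\mu^{t_*}\gamma y-o(h^2).\tag{23}$$
Here $t_*$ is the time of the local datum. The term $K$ is $\lambda\Omega$ in the first case and $\mathcal B_\Theta(X,X')$ in the second.

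For $\tau\ge0$, both middle terms in (23) are at least $-o(h^2)$, so $\mathcal S>0$. For $\tau<0$,
$$\tfrac12\mu^{t_*}\gamma y\ge-(\tfrac14+o(1))\lambda h^2|\tau|-o(h^2).\tag{24}$$
To offset this loss, consider the $n|\tau|$ blocks with $t\le s<t'$. The point $X$ vanishes on all of them.

If the primed datum is local, (16) and (20) give
$$K\ge\tfrac12\lambda W_{|\tau|}-o(h^2)=(\tfrac12-o(1))\lambda h^2|\tau|-o(h^2).$$

If it is an output datum, note that $hM=o(h^{1/3})$. By (4) and (16), all but $O(\log(1/h))$ of these blocks have $r:=|X'_{s,j}|\ge(1-\frac12h^{1/3})\delta$. With $r_0=(1-h^{1/3})\delta$, each such block contributes
$$\tfrac12h^{1/12}(r-r_0)(r+r_0)\ge\tfrac14h^{5/12}\delta^2$$
to $\mathcal B_\Theta(X,X')$. The other blocks contribute nonnegative amounts. So $K\ge\frac14h^{5/12}h^2|\tau|-o(h^2)$, while $\lambda=O(h^{1/2})$.

In both cases $K$ offsets (24) up to $o(h^2)$, and (23) is positive. ∎

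### 5.3 Main Theorem

**Theorem 2.** In both models,
$$\liminf_T\Gamma_T^\nabla\ge\frac\rho2,\qquad\liminf_T\Gamma_T^w\ge\frac1n\sum_i(\rho_i-\rho_w)_+.$$

*Proof.* For either criterion, it suffices to consider stepsizes whose worst-case value is at most $h_T+O(h_T^{3/2})$. Whenever Lemma 6 applies, induction on $t$ shows that Push-Pull on the resulting functions follows the prescribed runs.

*Step 1: such stepsizes satisfy $h/h_T\to1$.* Take $f_i(x)=x^2/2$ on $\mathbb R$, with independent noise $\pm\sqrt n$. By (3), for $t\ge1$ the most recent noise gives both $\bar G^t$ and $\nabla f(w^t)$ a conditional variance of at least a positive constant times $h^2$. Hence $h\to0$.

Now use $\mathsf I_0$, for which $\mathcal S=y^2/4$. By (17),
$$F-\tfrac12|G|^2=-\gamma X_\parallel-\tfrac12\gamma^2\ge-\gamma^2(hT+C)$$
for a constant $C$. So Assumption 1 holds with $\gamma^2=\Delta/(hT+C)$. By (15) and Lemma 7, both criteria are at least
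$$\frac\Delta{hT+C}+\frac h2-O(h^2+1/T).$$
This first forces $h=O(h_T)$. With $x=h/h_T$, it then gives $\frac1{2x+o(1)}+\frac x2\le1+o(1)$. Hence $x\to1$.

*Step 2: the perturbed instances are admissible.* In $\mathsf I_\nabla$ or $\mathsf I_w$, choose
$$\gamma^2=\frac{\Delta-h^{3/4}}{(1-\bar\mu)hT}.$$
Then (18) holds, so Lemmas 6 and 9 provide 1-smooth functions. They satisfy $f_i(0)=O(h^2)$. By (17),
$$\inf f_i\ge-(1-\bar\mu)\gamma^2hT-O(h)=-\Delta+h^{3/4}-O(h).$$
Assumption 1 therefore holds for large $T$.

*Step 3: evaluation.* Below we discard the times $t<1/h$, which costs $O(h^2)$. We also use $\Delta/(hT)+h/2\ge h_T$.

In $\mathsf I_\nabla$, for $t\ge1/h$, we have $|\bar G^t|^2=(1-\bar\mu)^2\gamma^2+W_t+O(h^2)$. The time average is at least
$$(1-\bar\mu)\frac\Delta{hT}+\frac h2-o(h^{3/2})\ge h_T+\Big(\frac{1-\eta}2\,\bar\varrho-o(1)\Big)h_T^{3/2}.$$

In $\mathsf I_w$, for $t\ge1/h$, we have $\nabla f(w^t)=(-\gamma,w_\perp^t)+o(h)$. Its squared norm is $\gamma^2+W_t+o(h^{3/2})$. The time average is at least
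$$\frac{\Delta/(hT)+h/2}{1-\bar\lambda}-o(h^{3/2})\ge h_T+\Big(\frac{1-\eta}n\sum_i(\varrho_i-\rho_w)_+-o(1)\Big)h_T^{3/2}.$$
Let $T\to\infty$, then $m\to\infty$, and then $\eta\to0$. ∎

**Remark 1.** Theorem 4 of [1] averages only over the starting times of its windows. Theorem 2 also holds for averages over the multiples of any stride at most $\sqrt T$. Indeed, the proof evaluates each time separately, and such an average of $W_t$ is $W_\infty-O(h/\sqrt T+1/T)$.

## 6 Second-Order Term and Linear Speedup

We now return to the original units.

### 6.1 Main Theorem

**Theorem 3.** Fix primitive $A,B$ on $n\ge2$ nodes, constants $L,\Delta,\sigma>0$, and either noise model. Under Assumptions 1 and 2, the following hold as $T\to\infty$.

1. Every limit point of $\Gamma_T^\nabla$ lies in $[\rho/2,\rho]$, and $\rho\ge(n/c-1)/\sqrt n>0$.
2. For fixed $q$ and $\ell$, every limit point of $\Gamma_T^w$ lies in
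$$\Big[\frac1n\sum_i(\rho_i-\rho_w)_+,\ \rho+2\rho_w\Big].$$
The left endpoint is positive if $q$ is entrywise positive, in particular for $q=\pi_A$.
3. Suppose that $A$ is doubly stochastic, $q=\mathbb 1/n$ and $\ell$ is fixed. Alternatively, let $A$ and $q$ be arbitrary and let $\ell=\ell_T\to\infty$ sufficiently slowly. Then
$$R_T^w=\sigma\sqrt{\frac{2L\Delta}{nT}}+(\rho+o(1))\Big(\frac{\sigma^2}n\Big)^{1/4}\Big(\frac{2L\Delta}T\Big)^{3/4}.$$

All the upper bounds hold with $\alpha=\frac1{c\sigma}\sqrt{2n\Delta/(LT)}$.

*Proof.* Items 1 and 2, and the first case of item 3, follow from Theorems 1 and 2 and Lemma 2.

For the second case, item 2 gives, for each $\ell$, a threshold $T_\ell$ beyond which $|\Gamma_T^w-\rho|\le2\rho_w+1/\ell$. This bound tends to zero with $\ell$ by Lemma 2. Any sequence $\ell_T\to\infty$ with $T\ge T_{\ell_T}$ therefore works. ∎

### 6.2 Consequences

**Iteration complexity.** In the cases of item 3, inverting the expansion shows that the number of iterations needed for $R_T^w\le\epsilon$ is
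$$\frac{2L\Delta\sigma^2}{n\epsilon^2}+(4\rho+o(1))\frac{L\Delta\sigma}{\sqrt n\,\epsilon^{3/2}}.$$
Centralized SGD with $n$ samples per step needs at most the same first term plus $O(1/\epsilon)$ [9]. The extra iterations spent by Push-Pull thus grow as the $3/4$ power of the centralized count.

**An example.** Take $A=B=\mathbb 1\mathbb 1^\top/n$ and independent noise. Then $k_i(1,j)=n\mathbf 1\{i=j\}$, $k_i(2,j)=2-n\mathbf 1\{i=j\}$, and $k_i(a,j)=1$ for $a\ge3$. Hence
$$\rho=\sqrt{2n-5+4/n}.$$
The $T^{-3/4}$ term is present even with perfect mixing matrices.

**Scope.** The lower bounds concern constant stepsizes and time averages. Their instances, including the dimension, depend on $T$, and the objectives also depend on $\alpha$. We have not closed the factor-two gap in item 1, or the gap in item 2 when $\rho_w>0$. For the two gradient measures used in [1, 2], however, the constant $\sqrt2$ is optimal on every network. At that constant, the exponent $3/4$ cannot be improved.
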